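\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{One Inequality behind the Quartic Relaxation of the Ising Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coherent Ising machines and simulated bifurcation replace the Ising energy by a quartic potential and read the spins from the signs of the coordinates. Liu, Wang, Xiao and Yu proved that, for a large pump parameter, the signs of every global minimum point of this potential solve the Ising problem. We prove their theorem in a few lines from the fact that $|ab|$ lies between $a^2$ and $b^2$. The proof uses no derivatives, limits or compactness, and it gives an explicit threshold. A four-spin example shows that the threshold has the right dependence on the energy gap. A separate short argument recovers their description of the local minimum points.
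\end{abstract}

\section{Introduction and main results}

The Ising model is a standard form for hard combinatorial problems such as max-cut, and finding its ground state is NP-hard (cf.\ \cite{Bar}). Given a real symmetric matrix $S=(s_{ij})_{n\times n}$ with zero diagonal, the problem reads
\begin{equation}\label{eq:ising}
\min_{v\in C(E)}\ E(v):=-\frac12v^TSv,\qquad C(E):=\{-1,1\}^n.
\end{equation}
The coherent Ising machine (CIM) \cite{Wang}, the Kerr-nonlinear parametric oscillators (KPO) \cite{Goto} and the simulated bifurcation (SB) algorithm \cite{GTD} approach it through the potential
\begin{equation}\label{eq:U}
U(x)=\frac14\sum_{i=1}^nx_i^4+\frac{\beta-\alpha^2}{2}x^Tx-\frac12x^TSx,\qquad x\in\R^n,
\end{equation}
where $\beta>0$ is fixed and $\alpha>0$ is the pump parameter. Their output is the signum vector $\sgn(x)=(\sgn x_1,\dots,\sgn x_n)\in\{-1,0,1\}^n$.

In 2020, Liu, Wang, Xiao and Yu \cite{LWXY} justified this readout. They first found an $\alpha_0$ beyond which the signum vectors of the local minimum points of $U$ form the set $C(E)$. Their main result, \cite[Theorem 1.1]{LWXY}, provides an $\alpha_*\ge\alpha_0$ beyond which the signum vector of every global minimum point solves \eqref{eq:ising}. The proof locates all $3^n$ critical points, computes their Morse indices, and expands $U$ at the minima. In 2023, Yamamura, Mabuchi and Ganguli \cite[Section II.B]{YMG} derived the same conclusion from a perturbation expansion of the critical points. In 2026, Liu and Xiao \cite[Theorem 2]{LX} allowed an external field and made the threshold explicit. Their proof constructs a well near each point $\alpha v$ by a barrier estimate, excludes other local minima by the critical point equation and the Hessian, and then compares the wells.

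One can also view $U$ as a penalty function and argue by compactness (cf.\ \cite[Theorem 17.1]{NW}). Keetch and van Gennip \cite[Section 4]{KvG} treat a related max-cut functional in this way, by $\Gamma$-convergence. On this route one bounds the rescaled minimum points uniformly, extracts a subsequence and identifies its limit. It gives no threshold.

All these arguments locate the minimum points before comparing their spins. We show that this step can be dropped. Put
\[
L:=\sum_{i<j}|s_{ij}|,
\]
and let $\Delta>0$ be the difference between the two smallest distinct values of $E$ on $C(E)$. If $E$ is constant, put $\Delta=\infty$.

\begin{theorem}\label{thm:main}
For any $\beta$ and $S$, let
\[
\alpha>\alpha_*:=\sqrt{\beta+\max\{4L,\ L^2/\Delta\}}.
\]
Then every global minimum point $x$ of $U$ has $\sgn(x)\in C(E)$, and $\sgn(x)$ solves \eqref{eq:ising}.
\end{theorem}

The proof does not involve $\alpha_0$. To recover the whole statement of \cite{LWXY}, we show independently that one can take $\alpha_0=\sqrt{\beta+4L}\le\alpha_*$ (cf.\ Proposition \ref{prop:crit} below).

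Two ingredients of the proof are known. Comparing a minimum point with a feasible point is the usual first step of the penalty method, and the fact that $U$ orders the rescaled spin vectors as $E$ does is used in \cite{LWXY} and \cite[Lemma 1]{LX}. What we add is Lemma \ref{lem:key}. It bounds the penalty from below and the rounding error from above in terms of the same number, at every point of $\R^n$. The theorem then reduces to a quadratic inequality in that number.

In Section \ref{sec:mech} we prove Theorem \ref{thm:main}, count the critical points and discuss examples. In Section \ref{sec:alg} we apply the theorem to the three algorithms. The separate results of \cite{LWXY} on transit and capture of orbits are not treated here.

\section{Mechanism of the quartic model}\label{sec:mech}

The complete proof of Theorem \ref{thm:main} is in Section \ref{sec:proof} and uses nothing that comes after it. Throughout, we write $\lambda:=\alpha^2-\beta$, assume $\lambda>0$, and extend $E$ to $\R^n$ by $E(x)=-\sum_{i<j}s_{ij}x_ix_j$.

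\subsection{Analysis of the global minimum points}\label{sec:proof}

Completing the square in \eqref{eq:U} gives
\begin{equation}\label{eq:square}
U(x)=\frac14\sum_{i=1}^n(x_i^2-\lambda)^2+E(x)-\frac{n\lambda^2}{4}.
\end{equation}

\begin{lemma}\label{lem:key}
Let $x\in\R^n$, choose $v\in C(E)$ with $x_i=v_i|x_i|$ for all $i$, and put $m:=\max_i|x_i^2-\lambda|$. Then
\[
U(\sqrt\lambda\,v)-U(x)\le Lm-\frac{m^2}{4}.
\]
\end{lemma}

\begin{proof}
Since $|x_ix_j|$ lies between $x_i^2$ and $x_j^2$, we have
\[
|x_ix_j-\lambda v_iv_j|=\bigl|\,|x_ix_j|-\lambda\,\bigr|\le m.
\]
So replacing $x$ by $\sqrt\lambda\,v$ raises $E$ by at most $Lm$. It lowers the first term of \eqref{eq:square} from at least $m^2/4$ to $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $x$ be a global minimum point of $U$, take $v$ and $m$ as in Lemma \ref{lem:key}, and let $w$ solve \eqref{eq:ising}. Since $U(\sqrt\lambda\,w)\ge U(x)$,
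\begin{equation}\label{eq:chain}
0\le\lambda\bigl(E(v)-E(w)\bigr)=U(\sqrt\lambda\,v)-U(\sqrt\lambda\,w)\le Lm-\frac{m^2}{4}\le L^2,
\end{equation}
where the last step is $(L-m/2)^2\ge0$. From $Lm-m^2/4\ge0$ we get $m\le4L<\lambda$, so no $x_i$ vanishes and $v=\sgn(x)$. Also $E(v)-E(w)\le L^2/\lambda<\Delta$, so $E(v)=E(w)$.
\end{proof}

\begin{remark}
If $S$ has integer entries, flipping a spin changes $E$ by an even integer, so $\Delta\ge2$. Then $\lambda>\max\{4L,L^2/2\}$ suffices, and this can be checked without solving \eqref{eq:ising}.
\end{remark}

\begin{remark}
The same lines cover the external field of \cite{LX}, where the energy is $E_\mu(v)=E(v)-\mu^Tv$ and the potential is $U(x)-\alpha\mu^Tx$. Up to a constant, this potential equals
\[
\frac14\sum_{i=1}^n(x_i^2-\alpha^2)^2+Q(x),\qquad Q(x):=\frac\beta2x^Tx+E(x)-\alpha\mu^Tx,
\]
and $Q(\alpha v)=\alpha^2(E_\mu(v)+n\beta/2)$. Put $m=\max_i|x_i^2-\alpha^2|$. Since $\alpha|x_i|$ lies between $\alpha^2$ and $x_i^2$, we get as before $|Q(x)-Q(\alpha v)|\le L'm$, with $L'=L+n\beta/2+\sum_i|\mu_i|$. Thus the argument of \eqref{eq:chain} applies with $\alpha^2,L',E_\mu$ in place of $\lambda,L,E$. The conclusion holds for $\alpha^2>\max\{4L',(L')^2/\Delta_\mu\}$, where $\Delta_\mu$ is the gap of $E_\mu$.
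\end{remark}

\subsection{Analysis of the local minimum points}

We next recover \cite[Proposition 2.7]{LWXY}, which defines $\alpha_0$. The method is the standard one of continuing non-degenerate zeros by a contraction.

\begin{proposition}\label{prop:crit}
If $\alpha>\alpha_0:=\sqrt{\beta+4L}$, then $U$ has exactly $3^n$ critical points, all non-degenerate. The map $\sgn$ is a bijection from the set of local minimum points onto $C(E)$.
\end{proposition}

\begin{proof}
Put $x=\sqrt\lambda\,y$, $A=S/\lambda$ and $f(t)=t^3-t$. The equation $\nabla U(x)=0$ becomes
\begin{equation}\label{eq:crit}
f(y_i)=(Ay)_i,\qquad 1\le i\le n.
\end{equation}
Each absolute row sum of $A$ is at most $\varepsilon:=L/\lambda<1/4$. Hence $\|Ay\|_\infty\le\varepsilon\|y\|_\infty$, and the eigenvalues of $A$ lie in $[-\varepsilon,\varepsilon]$. Let
\[
I_0=[-\tfrac12,\tfrac12],\qquad I_1=[\tfrac34,\tfrac54],\qquad I_{-1}=-I_1,\qquad J=[-\tfrac{20}{64},\tfrac{20}{64}].
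\]
If $\|y\|_\infty\le5/4$, then every $(Ay)_i$ lies in $J$. The odd function $f$ satisfies $f'\le-1/4$ on $I_0$ and $f'\ge1/4$ on $I_{\pm1}$, and
\[
f(\tfrac12)=-\tfrac{24}{64},\qquad f(\tfrac34)=-\tfrac{21}{64},\qquad f(\tfrac54)=\tfrac{45}{64}.
\]
So $f$ is injective on each $I_k$ and has an inverse branch $g_k:J\to I_k$ with Lipschitz constant at most $4$. For $\sigma\in\{-1,0,1\}^n$, the map $y\mapsto\bigl(g_{\sigma_i}((Ay)_i)\bigr)_{i=1}^n$ sends the box $B_\sigma=\prod_iI_{\sigma_i}$ into itself and contracts the maximum norm by the factor $4\varepsilon<1$. Therefore each of these $3^n$ disjoint boxes contains exactly one solution of \eqref{eq:crit}.

Conversely, let $y$ solve \eqref{eq:crit} and put $M=\|y\|_\infty$. A coordinate of largest modulus gives $M^3-M\le\varepsilon M$. Hence $M\le5/4$, and $f(y_i)\in J$ for all $i$. By convexity $f\le-21/64$ on $[1/2,3/4]$, so no $|y_i|$ lies in that interval. Thus $y$ belongs to one of the boxes.

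For $y\in B_\sigma$, the matrix $\lambda^{-1}D^2U(x)=\operatorname{diag}(f'(y_i))-A$ is negative definite on the span of the coordinates with $\sigma_i=0$, and positive definite on the span of the others. So the critical point in $B_\sigma$ is non-degenerate, and its Morse index is the number of zeros of $\sigma$. It is a local minimum point exactly when $\sigma\in C(E)$, and then $\sgn(x)=\sigma$.
\end{proof}

\subsection{Examples in $\R^2$, $\R^3$ and $\R^4$}

The two matrices studied in \cite{LWXY} are
\[
S_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
S_3=\begin{pmatrix}0&1&-2\\1&0&3\\-2&3&0\end{pmatrix}.
\]
For $S_2$ we have $L=1$ and $\Delta=2$, so the global minimum points have signs $\pm(1,1)$ once $\alpha^2>\beta+4$. For $S_3$ the energies are $-4,-2,0,6$ and $L=6$, so the signs are $\pm(1,-1,-1)$ once $\alpha^2>\beta+24$. These bounds are sufficient, and we do not claim that they are the best for these matrices.

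It is well known that unequal amplitudes $|x_i|$ can favour wrong signs at moderate pump (cf.\ \cite{CSB,YMG}). The next example uses this effect to show that, in general, the term $L^2/\Delta$ in Theorem \ref{thm:main} can be reduced by at most a constant factor.

\begin{proposition}
For $0<\delta<1$ let
\[
E(v)=-2v_1v_2-4v_1v_3-v_4\bigl(v_1-(1+\delta)v_2\bigr).
\]
Then $L=8+\delta$ and $\Delta=2\delta$. If $\delta$ is small enough and $\lambda=1/\Delta$, then no global minimum point of $U$ has a signum vector solving \eqref{eq:ising}.
\end{proposition}

\begin{proof}
The minimum of $E$ is $-6-\delta$, attained only at $\pm(1,1,1,-1)$, and the next value is $-6+\delta$. This gives $\Delta$. Since $U$ is even, it suffices to exclude a global minimum point $x$ with $\sgn(x)=(1,1,1,-1)$.

The chain \eqref{eq:chain} is valid for every $\lambda>0$, so $|x_i^2-\lambda|\le4L\le36$. As $\lambda=1/(2\delta)$, all ratios $|x_i/x_j|$ equal $1+O(\delta)$. The first two components of $\nabla U(x)=0$ now give
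\[
x_1^2-\lambda=\frac{2x_2+4x_3+x_4}{x_1}=5+O(\delta),\qquad
x_2^2-\lambda=\frac{2x_1-(1+\delta)x_4}{x_2}=3+O(\delta).
\]
Thus $x_1^2-x_2^2=2+O(\delta)$. On the other hand, changing the sign of $x_4$ cannot lower $U$, so $x_1\le(1+\delta)x_2$. Hence $x_1^2-x_2^2\le(2\delta+\delta^2)x_2^2=1+O(\delta)$, which is a contradiction for small $\delta$.
\end{proof}

\section{Application to the dynamical system algorithms}\label{sec:alg}

We finish with explicit versions of the consequences drawn in \cite[Section 3]{LWXY}. Freeze the pump at $p=\alpha^2$, scale the Kerr coefficient to $1$, and absorb the coupling strength into $S$. The potential of the CIM (with $\beta=1$) and the Hamiltonian of the KPO then take the form
\[
H_k(x,y)=\sum_{i=1}^n\Bigl(\frac14(x_i^2+y_i^2)^2-\frac p2(x_i^2-y_i^2)+\frac\beta2(x_i^2+y_i^2)\Bigr)+E(x)+E(y).
\]
The Hamiltonian of the SB algorithm is $H_s(x,y)=\frac\beta2y^Ty+U(x)$.

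\begin{proposition}
Let $p>\alpha_*^2$. If $(x,y)$ is a global minimum point of $H_k$ or of $H_s$, then $y=0$ and $\sgn(x)$ solves \eqref{eq:ising}.
\end{proposition}

\begin{proof}
The eigenvalues of $S$ are at most $L<p$. So for $y\ne0$,
\[
H_k(x,y)-U(x)\ge\frac12y^T\bigl((p+\beta)I-S\bigr)y>0,
\]
and also $H_s(x,y)>U(x)$. Both functions equal $U(x)$ at $y=0$. Hence $y=0$ and $x$ minimizes $U$ globally, and Theorem \ref{thm:main} applies.
\end{proof}

\end{document}
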